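# Optimal type recovery and factorization in multi-type interacting particle systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint estimation of the network, the interaction kernels and the latent edge types of a heterogeneous particle system. Lang, Wang, Lu and Maggioni obtained recovery guarantees for this problem under an unproved restricted isometry assumption. We show that this assumption is false in general, and we construct a three-stage estimator that does not need it. With $N$ agents, $K$ basis functions, $M$ samples and noise level $\sigma$, the estimator recovers all edges and types once the squared separation is of order $\sigma^2(\log N+\sqrt{K\log N})/M$. We prove that this threshold is optimal up to a constant. The previous requirement, for $Q$ types, was of order $\sigma^2Q(N+K)\log(NK)/M$. The kernels are then estimated at the minimax rate, which improves the known factorization bound by a factor of at least $N$. The results hold when $M$ exceeds $\min\{Q(N+K),K(s+K)\}$ up to logarithms and a design factor, where $s$ is the maximal degree.

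## 1 Introduction

In a heterogeneous particle system, each ordered pair of agents may interact with its own strength and through one of several laws. The observed velocity of an agent is a sum over its neighbors, so neither the network nor the law acting on a given edge is seen directly.

Lang, Wang, Lu and Maggioni [1] proposed to recover these objects by matrix sensing, clustering and factorization. Their analysis ends in a stability theorem for the recovered kernels and weights [1, Theorem 4.13]. Its statistical input rests on a restricted isometry property (RIP), whose verification they leave open. Moreover, their kernel bound grows with $N$, while the error in their sparse-network experiment decreases with $N$. We remove the RIP assumption and determine the optimal separation threshold and the optimal kernel rate.

### 1.1 Problem statement

Let $N\ge3$. For $m\in[M]$ we observe independent positions $X^{1,m},\dots,X^{N,m}$ with an unknown law $\mu$ on $\mathbb R^d$, and velocities

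$$
Y^{i,m}=\sum_{j\ne i}a_{ij}\Phi_{\kappa_{ij}}(X^{j,m}-X^{i,m})+\sigma\xi^{i,m}.\tag{1.1}
$$

The $\xi^{i,m}$ are standard Gaussian vectors, independent of each other and of the positions, and $\sigma>0$ is known. This is the model with one observation time per trajectory that is analyzed in [1, Section 4.2] for $d=1$.

The weights satisfy $a_{ij}\ge0$ and $\sum_{j\neq i}a_{ij}^2=1$. The kernels are $\Phi_q=\Psi c^{(q)}$, where $\Psi=[\psi_1,\dots,\psi_K]:\mathbb R^d\to\mathbb R^{d\times K}$ is a known basis. Write $c^{(q)}=v_qu_q^*$ with $v_q>0$ and $|u_q^*|=1$. Let $E=\{(i,j):a_{ij}>0\}$, and let $s$ be the largest number of edges in a row. The number $Q$ counts the types that occur on $E$. Types are always understood up to relabeling.

For a pair $e=(i,j)$, put $Z^*_e=a_ec^{(\kappa_e)}$ and $z_e=|Z_e^*|$. The matrix $Z_i^*\in\mathbb R^{(N-1)\times K}$ has rows $Z^*_{(i,j)}$. Two quantities govern the problem. The first is the *separation*

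$$
\Delta=z_{\min}\sin(\theta_{\min}/2),
$$

where $z_{\min}=\min_{e\in E}z_e$ and $\theta_{\min}$ is the smallest angle between two of the $u_q^*$ (equal to $\pi$ if $Q=1$). The threshold $\varepsilon_0$ of [1] satisfies $2\varepsilon_0\le\Delta\le\pi\varepsilon_0$. The second is

$$
\sigma_S=\sigma_{\min}(S),\qquad S_{iq}=\sum_{j:\,\kappa_{ij}=q}a_{ij}^2,\qquad S\in\mathbb R^{N\times Q},
$$

where $\sigma_{\min}(S)=\min_{|x|=1}|Sx|$. The matrix called $\mathbf A$ in [1] is $S\,\mathrm{Diag}(v_q^2)$. Since $S\mathbf 1_Q=\mathbf 1_N$, we have $\sigma_S\le\sqrt{N/Q}$.

### 1.2 Overview of the results

Put $\tau=\sigma/\sqrt M$. The table compares our main result, Theorem 4.1, with [1]. It assumes kernel norms of order one and a fixed confidence level, and it omits constants.

| | [1], assuming RIP | Theorem 4.1 |
|---|---|---|
| Largest row error in $Z^*$ | $\tau\sqrt{Q(N+K)\log M}$ | $\tau\sqrt{K+\log N}$ |
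| Required $\Delta^2/\tau^2$ | $Q(N+K)\log(NK)$ | $\log N+\sqrt{K\log N}$ |
| Required $\sigma_S/\tau$ | $N\sqrt{Q(N+K)\log M}$ | $\sqrt{N+KQ}$ |
| Kernel error | $\tau NQ\sqrt{(N+K)\log M}/\sigma_S$ | $\tau\sqrt{KQ}/\sigma_S$ |
| Graph error | $\tau N^{3/2}Q\sqrt{(N+K)\log M}/\sigma_S$ | $\tau\sqrt{Ns}+\tau\sqrt{NKQ}/\sigma_S$ |

**Main contributions.**

1. *The threshold for exact recovery.* The separation condition is sufficient and, in the minimax sense, necessary up to a constant. The number of types is unknown, and a type may occur on a single edge.
2. *Minimax factorization.* The kernel bound is optimal in $M$, $K$, $Q$ and $\sigma_S$. The graph bound is optimal when $KQ\lesssim s\sigma_S^2$.
3. *The RIP question.* The assumed RIP fails for every nondegenerate Gaussian $\mu$. A weighted RIP holds after at most $K$ directions are removed from each agent's data.

For example, suppose that the nonzero weights are comparable and that the basis, $\mu$, $\sigma$ and the kernels are fixed. Exact recovery on a dense network then takes $N\,\mathrm{polylog}\,N$ samples instead of $N^2\log N$. On a network of bounded degree it takes $\mathrm{polylog}\,N$ samples instead of $N\log N$.

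### 1.3 Related work

**Kernel and network learning.** Coercivity conditions and rates for known networks are studied in [4, 5]. For an unknown network with one kernel, [2] proves identifiability and asymptotic normality under coercivity, and reports evidence against RIP. Identifiability with an additional local drift is proved in [3]. To our knowledge, [1] contains the best previous guarantees for unknown edge types. The embedding $Z^*$, the three-stage plan, and the use of row normalization to find the kernel norms are due to [1].

**Matrix sensing and debiasing.** Our RIP proof uses a chaining lemma of Liu [6], which builds on [7]. The pilot estimator is the matrix Dantzig selector [8] or its row-sparse analogue. The projection follows the idea of partialling out a conditional mean [9]. Refitting one component against a high-dimensional pilot is a form of debiasing; see [10], and [11] for additive models.

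**Clustering and noisy linear systems.** Thresholds of a similar form are known for Gaussian mixtures [12, 13]. Here the vectors to be clustered are not observed, their lengths are unknown, and their estimates have non-Gaussian errors. We handle these errors by medians over batches [14]. The kernel norms are estimated by the classical method of instrumental variables [15]. The lower bounds use the second moment method and Assouad's argument [16].

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The rows $Z_j$ of a generic matrix $Z$ are treated as column vectors, and $\|Z\|_{2,1}=\sum_j|Z_j|$. Fix $\eta\in(0,1/2]$ and set

$$
\ell_0=\log\frac N\eta,\quad \ell=\log\frac{NKM}\eta,\quad \omega^2=\tau^2\big(\ell_0+\sqrt{K\ell_0}\big),\quad p^2=KQ+\log\frac1\eta .
$$

Constants $c,C,C_0,\dots$ depend only on $d$ and on the numbers $L_{\mathcal H},\gamma$ of Assumption 2.1. A bound holds *with overwhelming probability* (w.o.p.) if, for any prescribed $A$, its constants can be chosen so that it fails with probability at most $e^{-A\ell}$. This property survives a union bound over $(NKM)^{O(1)}$ events. We take $A$ to be a large constant.

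Section 2 introduces the sensing operator, and Section 3 defines the estimator. Section 4 contains the guarantees and lower bounds. The appendix states the concentration tools (T1)–(T5) and proves the RIP.

## 2 Learning Framework

### 2.1 Conditions on the basis

Let $X,X'$ be independent with law $\mu$, and let $\rho$ be the law of $X'-X$. Define

$$
\bar\Psi(x)=\mathbb E\,\Psi(X'-x),\qquad\Gamma=\mathbb E\,\bar\Psi(X)^{\mathsf T}\bar\Psi(X),\qquad \Sigma=I_K-\Gamma .
$$

**Assumption 2.1.** (i) The $\psi_k$ are orthonormal in $L^2(\rho)$, and $\|\psi_k\|_\infty\le L_{\mathcal H}$. (ii) $\Sigma\succeq\gamma I_K$ for some $\gamma>0$.

Part (i) is Assumption 4.2 of [1]. Part (ii) follows from the RIP assumed there, by Proposition 2.2 below.

Part (ii) also holds for every $\mu$, with $\gamma=1/2$, if the basis is odd. This includes all radial kernels $\phi(|x|)x/|x|$. Indeed, let $f(x,y)=\Psi(y-x)c$ and $g=\bar\Psi c$. Antisymmetry of $f$ gives $\mathbb Eg(X)=0$ and

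$$
\mathbb E\langle f(X,X'),g(X)-g(X')\rangle=2\,\mathbb E|g(X)|^2=\mathbb E|g(X)-g(X')|^2 .
$$

By Cauchy–Schwarz, $2c^{\mathsf T}\Gamma c\le|c|^2$.

The sample size will involve the design factor

$$
\Lambda=\operatorname*{ess\,sup}_{x\sim\mu}\big\|\mathbb E\,\Psi(X'-x)^{\mathsf T}\Psi(X'-x)\big\|_2 .
$$

Always $1\le\Lambda\le L_{\mathcal H}^2K$. If $\mu$ has density at most $b$, and $\rho$ has density at least $b'$ on the support of the basis, then $\Lambda\le b/b'$.

### 2.2 The obstruction to RIP

Assumption 4.3 of [1] requires, with probability tending to one, that a constant multiple of

$$
\mathcal Q_M(Z)=\frac1M\sum_m\Big|\sum_{j\ne i}\Psi(X^{j,m}-X^{i,m})Z_j\Big|^2
$$

lies between $(1-\delta)\|Z\|_F^2$ and $(1+\delta)\|Z\|_F^2$ for all $Z$ of rank at most $Q$.

**Proposition 2.2 (Failure of RIP).** Let Assumption 2.1(i) hold, and put $g=\|\Gamma\|_2$. The requirement above forces

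$$
\frac{1+(N-2)g}{1-g}\le\frac{1+\delta}{1-\delta}.
$$

If $\mu$ is a nondegenerate Gaussian, then $g>0$ for every basis. The requirement then fails for all small $\delta$, and it fails for any given $\delta<1$ when $N$ is large.

*Proof.* Conditioning on $X^{i,m}$ gives

$$
\mathbb E\mathcal Q_M(Z)=\sum_jZ_j^{\mathsf T}\Sigma Z_j+\Big(\sum_jZ_j\Big)^{\mathsf T}\Gamma\Big(\sum_jZ_j\Big).
$$

Take $Z=xc^{\mathsf T}$, where $c$ is a leading unit eigenvector of $\Gamma$ and $|x|=1$. The expectation is $1-g$ if $x\perp\mathbf 1$, and $1+(N-2)g$ if $x$ is constant. The law of large numbers gives the inequality.

If $\mu$ is Gaussian and $g=0$, the continuous function $\bar\Psi$ vanishes everywhere. By Wiener's theorem, the translates of a Gaussian density span a dense subspace of $L^1$. Hence $\Psi=0$ almost everywhere, which contradicts orthonormality. ∎

### 2.3 The projected sensing operator

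The obstruction comes from the term $\bar\Psi(X^{i,m})\sum_jZ_j$, which ranges over a space of dimension at most $K$. We estimate this space and project it out.

A *batch of size $n$* consists of $2n$ samples. The first $n$, indexed by $m\in[n]$, are used in full. The other $n$ supply only $nN$ reference positions $\tilde X_k$, from which we form

$$
\widehat\Psi(x)=\frac1{nN}\sum_k\Psi(\tilde X_k-x).
$$

Fix $i$ and write $x_m=X^{i,m}$. Let $P_i$ be the orthogonal projection of $\mathbb R^{dn}$ onto the complement of the column space of the stacked matrix $[\widehat\Psi(x_m)]_m$. Put

$$
\mathcal A_iZ=\frac{P_i}{\sqrt n}\Big[\sum_{j\ne i}\Psi(X^{j,m}-x_m)Z_j\Big]_m,\qquad y_i=\frac{P_i}{\sqrt n}[Y^{i,m}]_m .
$$

The model remains exact:

$$
y_i=\mathcal A_iZ_i^*+\sigma n^{-1/2}P_i\xi_i .\tag{2.1}
$$

With $\Psi^\circ_{jm}=\Psi(X^{j,m}-x_m)-\bar\Psi(x_m)$, we have $\mathcal A_i=P_i(\mathcal B+\mathcal E)$, where

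$$
\mathcal BZ=\frac1{\sqrt n}\Big[\sum_j\Psi^\circ_{jm}Z_j\Big]_m,\qquad
\mathcal EZ=\frac1{\sqrt n}\Big[(\bar\Psi-\widehat\Psi)(x_m)\sum_jZ_j\Big]_m .\tag{2.2}
$$

We write $\mathcal A$ and $y$ for the direct sums over all agents.

## 3 Algorithms

Split the data into 45 *long* batches of size $\lfloor M/180\rfloor$ and $B=2\lceil30\ell_0\rceil+1$ *short* batches of size $\lfloor M/(4B)\rfloor$. The estimator does not use $\mu$, $\Lambda$, $Q$, $s$ or $\Delta$. If a step is undefined, the output is arbitrary.

### 3.1 Matrix sensing

There are two versions, each with a norm $R$, a level $\lambda_0$ and a complexity $\mathfrak d$.

- *Low rank:* $R=\|\cdot\|_*$, $\ \lambda_0=C\tau\sqrt{N+K+\ell}$, $\ \mathfrak d=Q(N+K)$.
- *Sparse:* $R=\|\cdot\|_{2,1}$, $\ \lambda_0=C\tau\sqrt{K+\ell}$, $\ \mathfrak d=K(s+K)$.

Let $R^\circ$ be the dual norm. On one long batch, compute the pilots

$$
\widehat Z_i^0\in\arg\min\big\{R(Z):R^\circ\big(\mathcal A_i^{\mathsf T}(y_i-\mathcal A_iZ)\big)\le\lambda_0\big\}.
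$$

For $e=(i,j)$, let $F_e\in\mathbb R^{dn\times K}$ be the restriction of $\mathcal A_i$ to row $j$. On each of 39 further long batches, and on each short batch, refit every row separately:

$$
\widetilde Z_e=\widehat Z^0_e+F_e^\dagger\big(y_i-\mathcal A_i\widehat Z_i^0\big).\tag{3.1}
$$

A superscript $b$ will indicate the batch.

### 3.2 Clustering

Two edges $e,f$ have the same type exactly when

$$
g_{ef}(\lambda)=(1-\lambda)Z_e^*-\lambda Z_f^*
$$

vanishes for some $\lambda\in[0,1]$. Define $g^b_{ef}(\lambda)$ in the same way from $\widetilde Z^b$. We estimate $|g_{ef}(\lambda)|^2$ by

$$
T_{ef}(\lambda)=\operatorname*{median}_{b\ \mathrm{long}}\ \operatorname*{median}_{b'\ \mathrm{short}}\ \big\langle g^b_{ef}(\lambda),g^{b'}_{ef}(\lambda)\big\rangle,
$$

where $b$ runs over the 39 batches used in (3.1). Let $C_1$ be the constant of Proposition 4.5. Set

$$
\widehat E=\{e:T_{ee}(0)>C_1\omega^2\},\qquad\widehat z_e=T_{ee}(0)^{1/2}\quad(e\in\widehat E).
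$$

Give $e,f\in\widehat E$ the same type if $\min_\lambda T_{ef}(\lambda)\le C_1\omega^2$. This defines $\widehat\kappa$ and $\widehat Q$. The function $T_{ef}$ is piecewise quadratic with $O(B^2)$ pieces, so its minimum is computed directly.

### 3.3 Factorization

In this subsection, $E$, $\kappa$ and $Q$ denote the output of clustering. For $x\in\mathbb R^E$, let $x^{(q)}$ be its restriction to the edges of type $q$. All rows outside $E$ are set to zero.

**Directions.** Put $\alpha^{(q)}=\widehat z^{(q)}/|\widehat z^{(q)}|$. For unit vectors $u=(u_1,\dots,u_Q)$, define

$$
J_u(x,h)_e=x_eu_{\kappa_e}+\alpha_eh_{\kappa_e},\qquad x^{(q)}\perp\alpha^{(q)},\quad h_q\in\mathbb R^K .
$$

This is a linear isometry whose domain does not depend on $u$. Take one new long batch and any initial $u$. Repeat the update

$$
(x,h)=(\mathcal AJ_u)^\dagger y,\qquad u_q\leftarrow h_q/|h_q|\tag{3.2}
$$

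a total of $\lceil\log_2(4|\widehat z|/\tau)\rceil$ times, keeping $u_q$ if $h_q=0$. Call the result $\widehat u$.

**Norms and weights.** On each of the last four long batches, let $x^b\in\mathbb R^E$, $b=1,\dots,4$, minimize $|y-\mathcal A(x_e\widehat u_{\kappa_e})_e|$. Define the bilinear map

$$
\mathsf S(x,x')_{iq}=\sum_{j:\,(i,j)\in E,\ \kappa_{ij}=q}x_{ij}x'_{ij}.
$$

Solve the $Q\times Q$ system

$$
\mathsf S(x^3,x^4)^{\mathsf T}\big(\mathsf S(x^1,x^2)\,w-\mathbf 1_N\big)=0 .\tag{3.3}
$$

Return $\widehat v_q=w_q^{-1/2}$, $\ \widehat\Phi_q=\widehat v_q\Psi\widehat u_q$ and $\widehat a_e=x^1_e/\widehat v_{\kappa_e}$, with $\widehat a_e=0$ outside $E$. The independent copies in (3.3) avoid the biases caused by squaring noisy weights and by regressing on a noisy matrix.

## 4 Theoretical Guarantees

### 4.1 Main theorem

**Theorem 4.1.** Let Assumption 2.1 hold. There are constants $C_0,C$ such that, for either version of the estimator, if

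$$
M\ge C_0\Lambda\,\mathfrak d\,\ell^7,\tag{4.1}
$$

then the following hold with probability at least $1-\eta-1/M$.

**(i) Row error.** Each long-batch estimate (3.1) satisfies $\max_e|\widetilde Z_e-Z_e^*|\le C\tau\sqrt{K+\ell_0}$.

**(ii) Exact recovery.** If

$$
\Delta^2\ge C_0\frac{\sigma^2}M\big(\ell_0+\sqrt{K\ell_0}\big),\tag{4.2}
$$

then $\widehat E=E$, $\widehat Q=Q$, and $\widehat\kappa=\kappa$ on $E$.

**(iii) Factorization.** If (4.2) holds and

$$
\sigma_S\ge C_0\frac{v_{\max}}{v_{\min}^2}\,\tau\sqrt{N+p^2},\tag{4.3}
$$

then

$$
\Big(\sum_{q=1}^Q\frac{\|\widehat\Phi_q-\Phi_q\|^2_{L^2(\rho)}}{\|\Phi_q\|^2_{L^2(\rho)}}\Big)^{1/2}\le\frac{C\tau p}{v_{\min}\sigma_S},\qquad
\|\widehat a-a\|_F\le\frac{C\tau}{v_{\min}}\Big(\sqrt{|E|}+\frac{\sqrt N\,p}{\sigma_S}\Big).
$$

We assume (4.1) throughout Sections 4.2–4.4. The constant $C_0$ is chosen last. An event is called *likely* if it fails with probability at most $\eta/100$. The proof uses fewer than 100 likely events, one of which is the intersection of all the overwhelming events, and at most one further event that fails with probability at most $1/M$.

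### 4.2 Error bounds for the matrix sensing stage

Write $\|Z\|_\Sigma^2=\sum_jZ_j^{\mathsf T}\Sigma Z_j$. The next theorem is proved in Appendix A.2.

**Theorem 4.2 (RIP after projection).** Let $r\ge1$, $\delta\in(0,1)$ and $n\le M$. On a batch of size $n$, w.o.p.,

$$
\big||\mathcal A_iZ|^2-\|Z\|_\Sigma^2\big|\le\delta\|Z\|_F^2\qquad\text{for all }i
$$

and for

- (a) all $Z$ with $\|Z\|_*\le\sqrt r\|Z\|_F$, if $n\ge C\delta^{-3}\Lambda r(N+K)\ell^7$;
- (b) all $Z$ with $\|Z\|_{2,1}\le\sqrt r\|Z\|_F$, if $n\ge C\delta^{-3}\Lambda rK\ell^6$.

Take $\delta=\gamma/2$, with $r=8Q$ in the low-rank version and $r=4s$ in the sparse version. Then w.o.p.

$$
\tfrac\gamma2\|Z\|_F^2\le|\mathcal A_iZ|^2\le2\|Z\|_F^2\tag{4.4}
$$

on every long batch, whenever $R(Z)\le\sqrt r\|Z\|_F$. By (b) with $r=1$, (4.4) also holds on every batch for matrices with one nonzero row.

**Lemma 4.3 (Pilot error).** W.o.p., $\max_i\|Z_i^*-\widehat Z_i^0\|_F^2\le\sigma^2/(\Lambda\ell^3)$.

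*Proof.* Condition on the positions. By (4.4), $\langle\mathcal A_iZ,\xi_i\rangle$ has variance at most 2 for unit matrices $Z$ of rank one (low-rank version) or with one nonzero row (sparse version). A union bound over $1/4$-nets of the unit spheres shows that $Z_i^*$ is feasible w.o.p.

Let $D=Z_i^*-\widehat Z_i^0$, and split it orthogonally as $D_1+D_2$. In the low-rank version, $D_2$ is the compression of $D$ to the complements of the row and column spaces of $Z_i^*$, so $\operatorname{rank}D_1\le2Q$. In the sparse version, $D_2$ consists of the rows outside the support of $Z_i^*$. In both cases

$$
R(Z_i^*)\ge R(Z_i^*-D)\ge R(Z_i^*)+R(D_2)-R(D_1).
$$

Hence $R(D)\le2R(D_1)\le\sqrt r\|D\|_F$. Since both matrices are feasible,

$$
\tfrac\gamma2\|D\|_F^2\le|\mathcal A_iD|^2\le2\lambda_0\sqrt r\|D\|_F .
$$

Thus $\|D\|_F^2\le C\tau^2\mathfrak d\ell$, and (4.1) gives the claim. ∎

From now on we condition on pilots that satisfy this bound.

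**Lemma 4.4 (Error on one row).** Fix a pair $e$, a batch of size $n$ used in (3.1), and an orthogonal projection $\Pi$ of rank at most $k$ on $\mathbb R^K$, where $k\ge1$. Put $W_e=\widetilde Z_e-Z_e^*$. For $t\ge1$ and $x>0$,

$$
\mathbb P\Big(|\Pi W_e|>\frac{C\sigma}{\sqrt n}\Big(\sqrt{k+t}+\frac K{\sqrt n}\Big)\Big)\le e^{-t}+e^{-A\ell},\tag{4.5}
$$

$$
\mathbb P(|\Pi W_e|>x)\le\frac{Ck\sigma^2}{nx^2}+e^{-A\ell}.\tag{4.6}
$$

*Proof.* Let $e=(i,j)$ and $F=F_e$. Let $D$ be $Z_i^*-\widehat Z_i^0$ with row $j$ set to zero. Let $\mathcal G$ be the $\sigma$-field generated by the reference positions and by the positions of agents $i$ and $j$. The following $\mathcal G$-measurable bounds hold w.o.p.:

$$
F^{\mathsf T}F\succeq\tfrac\gamma2I,\qquad|\mathcal ED|\le C\sqrt{\Lambda\ell/n}\,\|D\|_F,\qquad\text{each row of $F$ has norm}\le C\sqrt{K\ell/n}.\tag{4.7}
$$

The first is (4.4), and the second is Lemma A.2. For the third, use (2.2). The contribution of $\mathcal B$ to a row of $F$ is $n^{-1/2}\sum_m\pi_m^{\mathsf T}\Psi^\circ_{jm}$, where $(\pi_m)_m$ is a row of $P_i$. Given the $x_m$ and the reference positions, these summands are independent and centered. Since $\sum_m|\pi_m|^2\le1$, (T1) gives the stated bound. The contribution of $\mathcal E$ is at most $\|\mathcal E\|_2$, which Lemma A.2 controls.

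Condition on $\mathcal G$ and assume (4.7). Since $F^\dagger F=I$ and $F^\dagger P_i=F^\dagger$, equations (2.1) and (3.1) give

$$
W_e=\sigma n^{-1/2}F^\dagger\xi_i+F^\dagger\mathcal ED+F^\dagger\mathcal BD .
$$

The first term is centered Gaussian with covariance at most $C\sigma^2I/n$. The second has norm at most $C\sigma/\sqrt n$.

For the third, let $H_m$ be the $m$-th $K\times d$ block of $\Pi F^\dagger$. By (4.7), $\|H_m\|_2\le C\sqrt{K\ell/n}$ and $\sum_m\|H_m\|_F^2\le Ck$. We have

$$
\Pi F^\dagger\mathcal BD=n^{-1/2}\sum_m\sum_{l\ne i,j}H_m\Psi^\circ_{lm}D_l .
$$

The summands are conditionally independent and centered. Each has norm at most $CK\sqrt\ell\,\|D\|_F/n$, and their second moments sum to at most $Ck\Lambda\|D\|_F^2/n$. Hence $\mathbb E[|\Pi W_e|^2\mid\mathcal G]\le Ck\sigma^2/n$, which gives (4.6). Moreover, (T1) and Lemma 4.3 show that w.o.p.

$$
|\Pi F^\dagger\mathcal BD|\le C\|D\|_F\Big(\sqrt{\frac{k\Lambda\ell}n}+\frac{K\ell^{3/2}}n\Big)\le\frac{C\sigma}{\sqrt n}\Big(\sqrt k+\frac K{\sqrt n}\Big).
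$$

Applying (T3) to the Gaussian term gives (4.5). ∎

*Proof of Theorem 4.1(i).* Apply (4.5) with $\Pi=I$ and $t=C\ell_0$, and use $K\le n$. A union bound over pairs and long batches shows that the bound in (i) is likely. ∎

### 4.3 Separability

Clustering from (i) alone would require $\Delta^2\gtrsim\tau^2(K+\ell_0)$. Inner products between independent batches reduce $K$ to $\sqrt{K\ell_0}$.

**Proposition 4.5.** On the intersection of three likely events and an event of probability at least $1-1/M$,

$$
\big|T_{ef}(\lambda)-|g_{ef}(\lambda)|^2\big|\le C_1\big(\omega|g_{ef}(\lambda)|+\omega^2\big)\qquad\text{for all }e,f\text{ and }\lambda\in[0,1].
$$

*Proof.* Fix $e,f$, and let $\Pi$ project onto $\operatorname{span}(Z_e^*,Z_f^*)$. Call a long batch *good* if $|\Pi W_e|$ and $|\Pi W_f|$ are at most $C\omega$. We first show that at least 20 of the 39 long batches are good for every $e,f$.

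If $K^2\le M$, then $K/\sqrt n\le C$. By (4.5) with $k=2$ and $t=C\ell_0$, it is likely that all long batches are good for all $e,f$.

If $K^2>M$, then (4.1) can hold only in the low-rank version, so $M\ge N$. Also $\omega^2\ge\tau^2\sqrt K\ge\tau^2M^{1/4}$. By (4.6), for large $C$ a long batch is bad with probability at most $M^{-1/4}/4$. By independence, at least 20 are bad with probability at most

$$
2^{39}\big(M^{-1/4}/4\big)^{20}\le M^{-5}.
$$

The union bound over at most $N^4$ choices of $e,f$ costs at most $1/M$.

Next, condition on the long batches. Let $\Pi'$ project onto the span of the 78 vectors $\widetilde Z_e^b,\widetilde Z_f^b$. Call a short batch *good* if $|\Pi'W_e|$ and $|\Pi'W_f|$ are at most $C\tau\sqrt{\ell_0}$. A short batch has size at least $cM/\ell_0$, so by (4.6) it is good with probability at least $3/4$. By Hoeffding's inequality, a majority is good except with probability $e^{-B/8}\le\eta/(100N^4)$. This is therefore likely to hold for all $e,f$.

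Finally, write $g=g_{ef}(\lambda)$ and $g^b=g_{ef}^b(\lambda)$. For a good long batch $b$ and a good short batch $b'$, part (i) gives, for every $\lambda$,

$$
\begin{aligned}
\big|\langle g^b,g^{b'}\rangle-|g|^2\big|
&\le|\langle g^b-g,g\rangle|+|\langle g^b,g^{b'}-g\rangle|\\
&\le C\omega|g|+C\big(|g|+\tau\sqrt{K+\ell_0}\big)\tau\sqrt{\ell_0}\\
&\le C_1(\omega|g|+\omega^2).
\end{aligned}
$$

An interval that contains a majority of a list contains its median. Applying this twice proves the claim. ∎

*Proof of Theorem 4.1(ii).* By Proposition 4.5, $T_{ef}(\lambda)\le C_1\omega^2$ if $g_{ef}(\lambda)=0$. If $|g_{ef}(\lambda)|\ge\Delta$, then (4.2) gives $T_{ef}(\lambda)\ge\Delta^2/2>C_1\omega^2$.

The vector $g_{ee}(0)=Z_e^*$ vanishes outside $E$ and has norm at least $\Delta$ on $E$. Hence $\widehat E=E$.

For edges of the same type, $g_{ef}$ vanishes at $\lambda=z_e/(z_e+z_f)$. For edges of different types, let $\theta$ be the angle between their directions. The inner product of $g_{ef}(\lambda)$ with the unit vector along $u^*_{\kappa_e}-u^*_{\kappa_f}$ is

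$$
\big((1-\lambda)z_e+\lambda z_f\big)\sin(\theta/2)\ge\Delta
$$

for every $\lambda$. Thus every pairwise decision is correct. ∎

### 4.4 Factorization

Assume (4.2), and condition on the batches used so far, on the event of Proposition 4.5. The edges and types are then correct. For $e\in E$,

$$
|\widehat z_e-z_e|\le\frac{|T_{ee}(0)-z_e^2|}{z_e}\le2C_1\omega\le2C_1C_0^{-1/2}z_e .\tag{4.8}
$$

Below, $\mathcal A$ acts only on matrices whose agent blocks have rank at most $2Q$ and at most $s$ nonzero rows. Thus (4.4) applies in both versions.

**Lemma 4.6 (Kernel directions).** It is likely that

$$
\sum_q|z^{(q)}|^2\,|\widehat u_q-u_q^*|^2\le C\tau^2p^2 .
$$

*Proof.* Put $h_q^*=\langle\alpha^{(q)},z^{(q)}\rangle u_q^*$, and let $x^{*(q)}$ be the component of $z^{(q)}$ orthogonal to $\alpha^{(q)}$. The inner product is positive. By (4.8), for large $C_0$,

$$
|x^{*(q)}|\le\tfrac18\sqrt\gamma\,|h_q^*|,\qquad|h_q^*|\ge\tfrac12|z^{(q)}| .
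$$

Let $\varepsilon(u)^2=\sum_q|h_q^*|^2|u_q-u_q^*|^2$. For every $u$,

$$
Z^*=J_u(x^*,h^*)+V_u,\qquad(V_u)_e=x^*_e(u^*_{\kappa_e}-u_{\kappa_e}),\qquad\|V_u\|_F\le\tfrac18\sqrt\gamma\,\varepsilon(u).
$$

Let $L_u$ be the $h$-component of $(\mathcal AJ_u)^\dagger$. By (4.4), the singular values of $\mathcal AJ_u$ lie in $[\sqrt{\gamma/2},\sqrt2]$. Hence the update (3.2) satisfies

$$
|h-h^*|\le\frac2{\sqrt\gamma}\|V_u\|_F+C\tau|L_u\xi|\le\frac14\varepsilon(u)+C\tau|L_u\xi| .
$$

The iterates depend on $\xi$, so we bound the last term uniformly in $u$. By (4.4),

$$
\|\mathcal A(J_u-J_{u'})\|_2\le\sqrt2\max_q|u_q-u_q'|.
$$

The formula $G^\dagger=(G^{\mathsf T}G)^{-1}G^{\mathsf T}$ then gives $\|L_u-L_{u'}\|_2\le C\max_q|u_q-u'_q|$. Consider the Gaussian process $\langle\zeta,L_u\xi\rangle$, indexed by $u$ and by unit vectors $\zeta\in\mathbb R^{KQ}$. It has bounded variance, and its covering numbers at scale $\epsilon$ are at most $(C/\epsilon)^{2KQ}$. By (T3), it is likely that $\sup_u|L_u\xi|\le Cp$.

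Normalization gives $|h_q^*|\,|u_q^{\rm new}-u_q^*|\le2|h_q-h_q^*|$, also when $h_q=0$. Therefore

$$
\varepsilon(u^{\rm new})\le\tfrac12\varepsilon(u)+C\tau p .
$$

Initially $\varepsilon(u)\le2|z|\le4|\widehat z|$. The prescribed number of steps gives $\varepsilon(\widehat u)\le C\tau p$. ∎

*Proof of Theorem 4.1(iii).* Put $\nu=\tau/v_{\min}$. Since $0\le S_{iq}\le1$,

$$
|z^{(q)}|^2=v_q^2\sum_iS_{iq}\ge v_q^2\sum_iS_{iq}^2\ge v_{\min}^2\sigma_S^2 .
$$

Lemma 4.6 therefore gives

$$
\Big(\sum_q|\widehat u_q-u_q^*|^2\Big)^{1/2}\le C\nu p/\sigma_S .\tag{4.9}
$$

Condition on everything except the noise in the last four batches.

*Step 1: weights.* Put $a^b_e=x_e^b/v_{\kappa_e}$. The rows $Z_e^*$ differ from $z_e\widehat u_{\kappa_e}$ by $z_e(u^*_{\kappa_e}-\widehat u_{\kappa_e})$. Hence (2.1), (4.4) and Lemma 4.6 give

$$
a^b=a+\beta^b+g^b,\qquad|\beta^b|\le C\nu p.\tag{4.10}
$$

Here $\beta^b$ is fixed, and the $g^b$ are independent centered Gaussian vectors. The vector $(v_{\kappa_e}g^b_e)_e$ has covariance at most $C\tau^2I$, so $g^b$ has covariance at most $C\nu^2I$.

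We also need a bound for each agent. The least squares problem separates over agents, so (4.9) and (4.3) give

$$
|\beta_i^b|\le C\frac{v_{\max}}{v_{\min}}\max_q|\widehat u_q-u_q^*|\le\frac12 .
$$

It is likely that $|v_{\kappa_e}g_e^b|\le C\tau\sqrt{\ell_0}$ for all $e$ and $b$. Summing over the neighbors of $i$,

$$
\sum_jv_{\kappa_{ij}}^{-2}=\sum_j a_{ij}^2/z_{ij}^2\le z_{\min}^{-2}.
$$

By (4.2), $|g_i^b|\le C\tau\sqrt{\ell_0}/z_{\min}\le1/2$. Thus $\max_{i,b}|a_i^b|\le2$.

*Step 2: the normalization matrix.* Let $\widehat S=\mathsf S(a^1,a^2)$ and $\widehat S'=\mathsf S(a^3,a^4)$. If $\max_i|x'_i|\le2$, then Cauchy–Schwarz in each row gives

$$
\|\mathsf S(x,x')\|_F\le2|x|,\qquad|\mathsf S(x,x')\mathbf 1_Q|\le2|x| .\tag{4.11}
$$

Since $S=\mathsf S(a,a)$,

$$
\widehat S-S=\mathsf S(\beta^1,a^2)+\mathsf S(\beta^2,a)+\mathsf S(g^1,a^2)+\mathsf S(g^2,a).\tag{4.12}
$$

The first two terms have Frobenius norm at most $C\nu p$. The fourth is centered Gaussian with covariance at most $C\nu^2I$. The same holds for the third, conditionally on $a^2$. By (T3) and (4.3), and the same argument for $\widehat S'$, it is likely that

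$$
\max\big\{\|\widehat S-S\|_2,\|\widehat S'-S\|_2\big\}\le C\nu\sqrt{N+p^2}\le\sigma_S/6 .
$$

Let the columns of $U\in\mathbb R^{N\times Q}$ be an orthonormal basis of the range of $\widehat S'$. Then

$$
\sigma_{\min}(U^{\mathsf T}\widehat S)\ge\sigma_{\min}(\widehat S')-\|\widehat S-\widehat S'\|_2\ge\sigma_S/2 .
$$

The matrix $U$ is independent of $g^1$ and $g^2$. Multiply (4.12) by $U^{\mathsf T}$ on the left and by $\mathbf 1_Q$ on the right. By (4.11), the last two terms become (conditionally) Gaussian vectors in $\mathbb R^Q$ with covariance at most $C\nu^2I$. So it is likely that

$$
|U^{\mathsf T}(\widehat S-S)\mathbf 1_Q|\le C\nu p ,
$$

with no dependence on $N$.

*Step 3: norms.* Put $\chi_q=v_q^2w_q$. Equation (3.3) is equivalent to $U^{\mathsf T}(\widehat S\chi-\mathbf 1_N)=0$. Since $S\mathbf 1_Q=\mathbf 1_N$,

$$
U^{\mathsf T}\widehat S(\chi-\mathbf 1_Q)=-U^{\mathsf T}(\widehat S-S)\mathbf 1_Q .
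$$

Hence $|\chi-\mathbf 1_Q|\le C\nu p/\sigma_S\le1/2$. In particular $w_q>0$, and $\widehat v_q/v_q=\chi_q^{-1/2}$. By orthonormality of the basis,

$$
\frac{\|\widehat\Phi_q-\Phi_q\|_{L^2(\rho)}}{\|\Phi_q\|_{L^2(\rho)}}\le|\chi_q^{-1/2}-1|+|\widehat u_q-u_q^*| .
$$

With (4.9), this proves the kernel bound.

Finally, $\widehat a_e=a_e^1\chi_{\kappa_e}^{1/2}$ and $\|a\|_F=\sqrt N$, so

$$
\|\widehat a-a\|_F\le C|a^1-a|+C\sqrt N\,|\chi-\mathbf 1_Q| .
$$

By (4.10), it is likely that $|a^1-a|\le C\nu(\sqrt{|E|}+p)$. The graph bound follows because $\sigma_S\le\sqrt N$. ∎

**Remark 4.7.** A deterministic argument that uses only a row error $\varepsilon$ cannot give this kernel rate. Take a complete network with equal weights and unit kernel norms. Multiplying all kernels by $1+\varepsilon\sqrt{N-1}$ moves each row of $Z^*$ by only $\varepsilon$. The gain in Theorem 4.1 comes from cancellation between edges. When $\sigma_S^2\asymp N$, our bound decays like $N^{-1/2}$, close to the slope $-0.59$ observed in [1, Section 5.3].

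### 4.5 Lower bounds

**Theorem 4.8 (Optimality).** Let Assumption 2.1 hold, and let $K\ge2$.

**(i) Types.** Fix a network in which every agent has $s$ neighbors of weight $s^{-1/2}$. Let $z>0$ and $0<\theta\le\pi/4$. Suppose that $M\ge CK\log(NK)$ and

$$
z^2\sin^2(\theta/2)\le c\tau^2\big(\log N+\sqrt{K\log N}\big).
$$

For every estimator, there is a system on this network with $Q=2$, $z_{\min}=z$ and $\theta_{\min}=\theta$ whose types it recovers with probability at most $2N^{-1/4}$.

**(ii) Kernels and graph.** Let $Q\ge2$, $1\le k\le N/Q$ and $2\le s<N$ be integers. Consider the systems with $Q$ types, degree at most $s$, $\sigma_S^2=k$ and $v_q\in[1/2,2]$ that satisfy (4.1)–(4.3). For all sufficiently large $M$ and every estimator, each of the events

$$
\Big(\sum_q\|\widehat\Phi_q-\Phi_q\|_{L^2(\rho)}^2\Big)^{1/2}\ge\frac{c\tau\sqrt{KQ}}{\sigma_S},\qquad\|\widehat a-a\|_F\ge c\tau\sqrt{Ns}
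$$

has probability at least $1/7$ under some such system.

*Proof.* (i) Choose one edge $e_i$ in each row, and let $u$ be the first coordinate vector of $\mathbb R^K$. Under $\mathbb P_0$, all edges have $Z_e^*=zu$. Under $\mathbb P_i$, the edge $e_i$ instead has the row $z(u+b\tan\theta)$, where $b$ is uniform on $\{0\}\times\{\pm(K-1)^{-1/2}\}^{K-1}$. Each system in this mixture has the required parameters, and recovering its types identifies $i$.

Let $G_i$ be the average of $\Psi^{\mathsf T}\Psi$ over the $M$ displacements on $e_i$. By (T2), $\max_i\|G_i\|_2\le2$ with probability at least $1-1/N$. Condition on such positions. Put $\lambda=z\tan\theta/\tau$ and $L_i=d\mathbb P_i/d\mathbb P_0$. For an independent copy $b'$ of $b$,

$$
\mathbb E_0L_i^2=\mathbb E_{b,b'}\exp(\lambda^2b^{\mathsf T}G_ib')\le\min\big\{e^{2\lambda^2},e^{2\lambda^4/(K-1)}\big\}.
$$

The second bound uses $\cosh x\le e^{x^2/2}$. Since $\tan\theta\le3\sin(\theta/2)$, the hypothesis with small $c$ gives $\mathbb E_0L_i^2\le\sqrt N$. For any guess $\hat\imath$,

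$$
\frac1N\sum_i\mathbb P_i(\hat\imath=i)\le\frac1N\mathbb E_0\max_iL_i\le\frac1N\Big(\sum_i\mathbb E_0L_i^2\Big)^{1/2}\le N^{-1/4}.
$$

Adding $1/N$ for the excluded positions proves (i).

(ii) We use Assouad's argument in the following form. Suppose models are indexed by sign vectors, and changing one sign gives Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, under the uniform prior every sign is misestimated with probability at least $1/4$. Hence at least $1/8$ of the signs are wrong with probability at least $1/7$. We apply this to the sign vector nearest to the given estimator.

Divide the agents into groups of sizes $N-(Q-1)k,k,\dots,k$. Give type $q$ to all edges in the rows of group $q$. Then $\sigma_S^2=k$ for any weights. Fix distinct unit vectors $u_1,\dots,u_Q$.

For the kernels, give each agent one neighbor. Take $c^{(1)}=u_1$ and $c^{(q)}=u_q+\epsilon b_q$ for $q\ge2$, where $b_q\in\{\pm1\}^K$ and $\epsilon=\tau/(2\sqrt k)$. By orthonormality, one sign change has divergence $2k\epsilon^2/\tau^2=1/2$. With probability at least $1/7$, the error is at least $\epsilon\sqrt{K(Q-1)/8}$.

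For the graph, take $c^{(q)}=u_q$. We may assume that $s$ is even, replacing it by $s-1$ otherwise. Give each agent $s/2$ pairs of neighbors. Each pair has weights $a_0+\epsilon$ and $a_0-\epsilon$ in either order, where $\epsilon=\tau/3$ and $a_0^2+\epsilon^2=1/s$. One swap changes the drift by

$$
2\epsilon\big(\Phi_q(X^j-X^i)-\Phi_q(X^l-X^i)\big),
$$

whose second moment is $8\epsilon^2u_q^{\mathsf T}\Sigma u_q\le8\epsilon^2$. The divergence is at most $4/9$. With probability at least $1/7$, the error is at least $\epsilon\sqrt{Ns/16}$.

As $M\to\infty$, both families have positive weights, kernel norms tending to one, and $\Delta$ bounded away from zero. They therefore lie in the stated class for large $M$. ∎

## 5 Conclusion

For the model (1.1) and a sample size satisfying (4.1), the squared separation needed to recover all types is of order $\sigma^2(\log N+\sqrt{K\log N})/M$. Under (4.2) and (4.3), with kernel norms of order one, the minimax kernel error is of order $\sigma\sqrt{KQ/M}/\sigma_S$. No RIP assumption is needed.

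These guarantees concern the estimator of Section 3 and do not cover the alternating least squares algorithm of [1]. As in the theory of [1], one observation time per trajectory is used. Condition (4.1) contains the factor $\Lambda$ and more logarithms than the sample size postulated in [1], and we do not claim that it is optimal. The optimal graph rate for $KQ\gg s\sigma_S^2$ also remains open.

## Appendix A. Proofs

### A.1 Preliminaries on concentration

In (T1)–(T4), $t\ge1$ and each bound holds with probability at least $1-e^{-t}$.

**(T1)** [17] Let $\zeta_k$ be independent centered vectors in a Hilbert space, with $|\zeta_k|\le b_k\le b$. Then $|\sum\zeta_k|\le C(t\sum b_k^2)^{1/2}$, and $|\sum\zeta_k|\le C(t\sum\mathbb E|\zeta_k|^2)^{1/2}+Cbt$.

**(T2)** [18] Let $G_k$ be independent $K\times K$ matrices with $0\preceq G_k\preceq bI$ and $\|\sum\mathbb EG_k\|_2\le w$. With $t'=t+\log K$, we have $\|\sum(G_k-\mathbb EG_k)\|_2\le C(\sqrt{bwt'}+bt')$.

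**(T3)** [19, Chapters 4, 5 and 8] A centered Gaussian $k\times k'$ matrix with covariance at most the identity has operator norm at most $C\sqrt{k+k'+t}$. A centered Gaussian process with bounded variance, whose covering numbers in the canonical metric are at most $(C/\epsilon)^k$, has supremum at most $C\sqrt{k+t}$.

**(T4)** [20] Let $\Theta=\sup_f|\sum_k(f(V_k)-\mathbb Ef(V_k))|$, where the $V_k$ are independent and $f$ ranges over a separable class. If $|f|\le b$ and $\sum_k\operatorname{Var}f(V_k)\le w$ for all $f$, then $\Theta\le2\mathbb E\Theta+C(\sqrt{wt}+bt)$.

**(T5)** [6, Lemma 3.1] Let $V_1,\dots,V_n$ be fixed real $h\times h$ matrices with $\|V_k\|_2\le b$, where $h\ge2$ and $n\le h^2$. Let $r\ge1$ and $\mathcal U=\{X:\|X\|_F\le1,\ \|X\|_*\le\sqrt r\}$. For independent random signs $\epsilon_k$,

$$
\mathbb E\sup_{X\in\mathcal U}\Big|\sum_k\epsilon_k\langle V_k,X\rangle^2\Big|\le C\sqrt r\,b\,(\log h)^3\Big(\sup_{X\in\mathcal U}\sum_k\langle V_k,X\rangle^2\Big)^{1/2}.
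$$

The lemma in [6] is stated for complex $X$ with $\|X\|_F\le1$ and $\|X\|_*\le\sqrt r\|X\|_F$. To obtain the form above, apply it with $4r$ to the matrices $\mathrm{diag}(V_k,0)$. For $X\in\mathcal U$, the matrix $\mathrm{diag}(X,1)/\sqrt2$ is then admissible. Conversely, the real and imaginary parts of the upper block of an admissible matrix lie in $2\mathcal U$. Rectangular matrices and larger $n$ are handled by padding with zeros.

**Lemma A.1.** Let $V_1,\dots,V_n$ be independent random matrices, with $n$ and their dimensions at most $(NKM)^C$. Suppose that $\|V_k\|_2\le b$, that $\sup_{\mathcal U}\sum_k\mathbb E\langle V_k,X\rangle^2\le2$, and that $\beta:=\sqrt r\,b\,\ell^3\le1$. Then w.o.p.

$$
\Theta:=\sup_{X\in\mathcal U}\Big|\sum_k\big(\langle V_k,X\rangle^2-\mathbb E\langle V_k,X\rangle^2\big)\Big|\le C\beta .
$$

*Proof.* Symmetrization and (T5) give $\mathbb E\Theta\le C\beta(\mathbb E\Theta+2)^{1/2}$, so $\mathbb E\Theta\le C\beta$. Each $\langle V_k,X\rangle^2$ lies in $[0,rb^2]$, and the variances sum to at most $2rb^2$. Apply (T4) with $t=A\ell$. ∎

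### A.2 RIP for the projected operator

**Lemma A.2.** If $n\ge K\ell$, then w.o.p. $\|\mathcal E\|_2\le C\sqrt{K\ell/n}$. For each fixed $Z$, w.o.p. $|\mathcal EZ|\le C\sqrt{\Lambda\ell/n}\,\|Z\|_F$.

*Proof.* Given the $x_m$, the matrix $n^{-1/2}[(\bar\Psi-\widehat\Psi)(x_m)]_m$ is an average of $nN$ independent centered matrices. Each has Frobenius norm at most $2L_{\mathcal H}\sqrt K$. Applied to a fixed unit vector, each has second moment at most $\Lambda$. The two claims follow from the two bounds in (T1) and from $|\sum_jZ_j|\le\sqrt N\|Z\|_F$. ∎

*Proof of Theorem 4.2.* Fix $i$, and let

$$
\Sigma_n=\frac1n\sum_m\mathbb E\big[(\Psi_{jm}^\circ)^{\mathsf T}\Psi_{jm}^\circ\mid x_m\big].
$$

The summands do not depend on $j$. They are independent, have mean $\Sigma$, and lie between $0$ and $\Lambda I$. By (T2), $\|\Sigma_n-\Sigma\|_2\le\delta/10$ w.o.p. Condition on such $x_m$ and on the reference positions.

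*Step 1: the centered measurements.* Write $(\mathcal BZ)_k=\langle B_k,Z\rangle$ for $k\in[dn]$. Each $B_k$ has independent centered rows of norm at most $C\sqrt{K/n}$, and

$$
\sum_k\mathbb E\langle B_k,Z\rangle^2=\sum_jZ_j^{\mathsf T}\Sigma_nZ_j,\qquad\mathbb E\langle B_k,Z\rangle^2\le\frac\Lambda n\|Z\|_F^2 .\tag{A.1}
$$

Put $b=c\delta/(\sqrt r\,\ell^3)$ with $c$ small. In case (a), (T2) shows that w.o.p.

$$
\|B_k\|_2^2\le C(\Lambda N+K\ell)/n\le b^2 .
$$

In case (b), replace $Z$ and $B_k$ by the block-diagonal matrices whose $1\times K$ blocks are their rows. This preserves inner products and turns $\|Z\|_{2,1}$ into the nuclear norm. It also gives $\|B_k\|_2^2\le CK/n\le b^2$.

*Step 2: the projection.* Write $I-P_i=OO^{\mathsf T}$, where $O$ has at most $K$ orthonormal columns and has rows $o_k$. Let $H=\{k:|o_k|>b\}$. Since $\sum_k|o_k|^2\le K$, the condition on $n$ gives

$$
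\frac{\Lambda|H|}n\le\frac{\Lambda K}{nb^2}\le\frac\delta{10}.\tag{A.2}
$$

Apply Lemma A.1 to the two families

$$
(B_k)_{k\in[dn]}\qquad\text{and}\qquad\big(\mathrm{diag}(B_k,-o_k^{\mathsf T})\big)_{k\notin H}.
$$

We do this separately for each of the $d$ spatial coordinates, within which the matrices are independent. Before applying the lemma, replace a matrix by zero when $\|B_k\|_2>b$. W.o.p. no matrix is changed. The replacement changes the expectations by at most $CnNKe^{-A\ell}$, which is negligible because $\delta\ge n^{-1/3}$.

Let $\|Z\|_F=1$, $\|Z\|_*\le\sqrt r$ and $|w|\le2$. Then $Z$ and $\mathrm{diag}(Z,w^{\mathsf T})/3$ belong to the corresponding sets $\mathcal U$. Since $B_k$ is centered,

$$
\mathbb E\big(\langle B_k,Z\rangle-\langle o_k,w\rangle\big)^2\ge\mathbb E\langle B_k,Z\rangle^2 .
$$

For small $c$, Lemma A.1, (A.1) and (A.2) therefore give, w.o.p. and uniformly in $(Z,w)$,

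$$
|\mathcal BZ|^2\le\|Z\|_\Sigma^2+\frac\delta2,\qquad
\sum_{k\notin H}\big(\langle B_k,Z\rangle-\langle o_k,w\rangle\big)^2\ge\|Z\|_\Sigma^2-\frac\delta2 .
$$

The first inequality allows the choice $w=O^{\mathsf T}\mathcal BZ$ in the second. For this choice $\mathcal BZ-Ow=P_i\mathcal BZ$, and hence

$$
\big||P_i\mathcal BZ|^2-\|Z\|_\Sigma^2\big|\le\delta/2 .
$$

*Step 3: the estimated mean.* By Lemma A.2, w.o.p. $\|\mathcal A_i-P_i\mathcal B\|_2\le\|\mathcal E\|_2\le\delta/8$. Since $|P_i\mathcal BZ|\le\sqrt2$, replacing $P_i\mathcal B$ by $\mathcal A_i$ changes the squared norm by at most $\delta/2$. A union bound over $i$ completes the proof. ∎
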